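# The Approximability of Static Routing to Multiclass Parallel Queues

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The convex relaxation of Sethuraman and Squillante [1] for weighted completion time grew out of a queueing problem [2]. Jobs of $n$ classes arrive over time, a dispatcher splits each class at random among $m$ parallel servers, and each server sequences its queue by the $c\mu$ rule. The task is to find the routing matrix of least holding cost. When all jobs are present at time zero, [1] gives a factor of $3/2$ on identical, uniform and unrelated machines alike, and that factor has since been lowered [3, 4]. For the queueing problem itself we know of no nontrivial approximation guarantee that holds at every load, and of no hardness of approximation.

We provide both. We assume Poisson arrivals and exponential service times, and we compare with the best routing matrix, not with dispatchers that observe the queues. When the servers may preempt, the results are as follows, where $\ell$ is the length of the input.

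- On *identical* servers, a deterministic polynomial-time algorithm is within a factor of 86 of optimal (Theorem 4.2).
- On *uniform* servers, a randomized polynomial-time algorithm is within a factor of $O(\log n+\log m\log\log m)$ (Theorem 4.3).
- On *unrelated* servers, no constant factor is attainable unless P = NP, and no factor $2^{(\log \ell)^{1-\epsilon}}$ is attainable unless NP has quasi-polynomial algorithms (Theorem 5.1).

The two guarantees do not depend on the load, the speeds, the service rates or the costs. The second one needs preemption: without it, the problem on uniform servers is NP-hard to approximate within $2^{\ell^{1-\epsilon}}$, even at light load (Theorem 5.2).

We first write the problem as a nonlinear program in which idle capacity is one more class. We then relax it to a linear program over the traffic mixes of a single server, round that program in two ways, and finish with the lower bounds.

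## 2 Scheduling Problems

We index classes by $i$ and servers by $j$. Class $i$ arrives as a Poisson process of rate $\lambda_i>0$, and each of its jobs costs $c_i>0$ per unit of time in the system. Its service time on server $j$ is exponential with mean $p_{ij}$. All arrival processes and service times are independent. The servers are *identical* if $p_{ij}=p_i$, *uniform* if $p_{ij}=p_i/s_j$, and *unrelated* if the $p_{ij}$ are arbitrary, with $\infty$ allowed. The data are rational and the servers are listed individually.

A routing sends each class $i$ job to server $j$ independently with probability $x_{ij}$, and must keep the load of every server below 1. Its cost is the steady-state mean holding cost per unit time. The least cost is denoted by OPT. Except in Theorem 5.2, each server uses the preemptive $c\mu$ rule.

Consider uniform servers with speeds $s_1\ge\dots\ge s_m$ and total speed $S$; for identical servers take $s_j=1$. Let $b_i=\lambda_ip_i$, and let $b_{n+1}=S-\sum_{i\le n}b_i>0$ be the idle capacity. Number the classes so that $w_i=c_i/p_i$ is nonincreasing, and put $w_{n+1}=0$ and $\Delta_t=w_t-w_{t+1}$.

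A *profile* is a vector $u\in\mathbb R^{n+1}$ with $0\le u\le b$ and $u_{n+1}>0$. A routing gives server $j$ the profile with $u_i=b_ix_{ij}$ for $i\le n$ and $u_{n+1}=s_j-\sum_{i\le n}u_i$. Define

$$R_t(u)=\sum_{i\le t}p_iu_i,\qquad D_t(u)=\sum_{i>t}u_i,\qquad |u|=D_0(u).$$

Classes $1,\dots,t$ have priority over the others. By the Pollaczek–Khinchine formula, their mean remaining work at the server is $R_t(u)/D_t(u)$, and no discipline achieves less. Since service is memoryless, the mean remaining work of class $i$ is $p_i$ times the mean number of its jobs present. Summation by parts now shows that the server costs

$$f(u)=\sum_{t=1}^n\Delta_t\,\frac{R_t(u)}{D_t(u)}. \tag{2.1}$$

The routing problem is therefore

$$\text{(NLP)}\qquad \min\ \sum_{j=1}^m f(u^j)\quad\text{s.t.}\quad \sum_{j=1}^m u^j=b,\quad |u^j|=s_j,\quad u^j\text{ a profile}.$$

The function $f$ is not convex, but three properties follow directly from (2.1):

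- (i) $f(\theta u)=f(u)$ for $\theta>0$;
- (ii) $f(u+v)\le f(u)+f(v)$;
- (iii) $f(v)\le(\alpha'/\alpha)f(u)$ whenever $\alpha u\le v\le\alpha'u$ with $\alpha>0$.

The proportional split $u^j=(s_j/S)b$ costs $mf(b)$, so $f(b)\le\mathrm{OPT}\le mf(b)$.

On identical machines the even split is within $3/2$ of optimal for the problem of [1]. Here it can lose a factor of order $m$. Take $b=(m-\frac34,\frac14,\frac12)$, $p_1=c_1=1$ and $p_2=c_2=K$. The even split costs more than $mK/2$. Putting class 2 and half of the idle capacity on one server, and treating the other servers alike, costs $K+O(m^2)$.

Properties (i) and (ii) let us ignore the exact server sizes at first, and restore them by McNaughton's wrap-around rule [5].

LEMMA 2.1. *Let profiles $v^1,v^2,\dots$ sum to $b$. Lay intervals of lengths $|v^1|,|v^2|,\dots$ end to end on $(0,S]$, and do the same with intervals of lengths $s_1,\dots,s_m$. Say that $v^a$ meets server $j$ if their intervals overlap in positive length. Then there is a routing of cost at most $\sum_{(a,j):\,v^a\text{ meets }j}f(v^a)$.*

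*Proof.* Give server $j$ the profile $\sum_a\theta_{aj}v^a$, where $\theta_{aj}$ is the length of the overlap divided by $|v^a|$. Apply (i) and (ii). ∎

With a single class the problem is convex and classical [6]. With several classes, it is shown in [2] that an interior local minimum of the routing program considered there is global. Structural results are known for first-come-first-served servers [7] and for processor sharing [8], and [9] gives a heavy-traffic guarantee for a revenue objective under processor sharing. The static routing results of [10] concern a finite batch of stochastic jobs.

## 3 Convex Relaxations

We allow each server to use a convex combination of profiles. To keep the relaxation strong, we also record that the $k$th most expensive server of an optimal routing costs at most $\mathrm{OPT}/k$, and that any $k$ servers hold no more than the $k$ fastest do.

Let $L=\lfloor\log_2m\rfloor$ and $H_g=s_1+\dots+s_{2^g-1}$, and let $B$ be an estimate of OPT. A *plan* is a finite list of profiles $u$, each with a weight $z_u>0$ and a *tier* $g(u)\in\{0,\dots,L\}$, such that

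$$\sum_uz_u\,u=b,\qquad\sum_uz_u=m, \tag{3.1}$$

$$|u|\le1.02\,s_1,\qquad f(u)\le4B/2^{g(u)}\qquad\text{for all }u, \tag{3.2}$$

$$\sum_{u:\,g(u)<g}z_u|u|\le H_g\qquad\text{for }g=1,\dots,L. \tag{3.3}$$

Its value is $V=\sum_uz_uf(u)$. Constraints (3.1) and (3.3) must hold exactly, because in heavy traffic a tiny misplaced load can dominate the cost.

LEMMA 3.1. *If $\mathrm{OPT}\le B\le2mf(b)$, then a plan of value at most $1.1\,\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* We first bound the entries of a near-optimal solution from below. Let $p_{\min}=\min_ip_i$. A server of speed $s_j$ costs at least $w_np_{\min}(s_j-u_{n+1})/u_{n+1}$. So in any routing of cost at most $mf(b)$, every server has

$$u_{n+1}\ge d_0:=\frac{s_mw_np_{\min}}{w_np_{\min}+mf(b)}.$$

In particular the optimum is attained. Replace each optimal $u^j$ by $(1-\xi)u^j+\xi(s_j/S)b$. This is again a routing, and server $j$ now costs at most $\big(f(u^j)+\xi w_1R_n(b)/d_0\big)/(1-\xi)$. For

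$$\xi=10^{-3}\min\Big\{1,\ \frac{d_0f(b)}{mw_1R_n(b)}\Big\}$$

the total is at most $1.01\,\mathrm{OPT}$. Every entry is now at least $\zeta=\xi s_m\min_ib_i/S$, a number of polynomial length.

Next we encode profiles as paths. Let $\gamma=1+1/(100(n+2))$, so that $\gamma^{n+2}<1.02$. Write $\langle y\rangle$ for the least integer power of $\gamma$ that is at least $y$. Given powers $\bar u_1,\dots,\bar u_{n+1}$ of $\gamma$ in $[\zeta,\gamma S]$, define

$$\bar R_0=0,\quad \bar R_t=\langle\bar R_{t-1}+p_t\bar u_t\rangle\ \ (t\le n),\qquad \bar D_{n+1}=0,\quad\bar D_{t-1}=\langle\bar D_t+\bar u_t\rangle\ \ (t\le n+1).$$

Suppose that $\bar u_i/\gamma\le u_i\le\bar u_i$ for all $i$. By induction, $R_t(u)\le\bar R_t\le1.02R_t(u)$ and $D_t(u)\le\bar D_t\le1.02D_t(u)$. Hence $\sum_{t\le n}\Delta_t\bar R_t/\bar D_t$ is within a factor of $1.02$ of $f(u)$ in both directions. All barred quantities range over polynomially many values.

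For each tier $g$, build a layered graph with nodes $(t,\bar R_t,\bar D_t,k)$, where $0\le t\le n+1$ and $k\in\{0,\dots,3n\}$.

- An arc into layer $t$ carries a label $\bar u_t$ and obeys the two recursions.
- For $t\le n$ it costs $\Delta_t\bar R_t/\bar D_t$, and it increases $k$ by this cost in units of $B/(n2^g)$, rounded up.
- Arcs into layer $n+1$ cost nothing and leave $\bar R$ and $k$ unchanged.
- Paths start with $\bar R_0=0$, $k=0$ and $\bar D_0\le1.02s_1$, and end with $\bar D_{n+1}=0$.

Now consider the following linear program. Send a total flow of $m$ through the $L+1$ graphs at least cost. An arc into layer $t$ with label $\bar u_t$ and flow $y$ also has a mass variable $q$, with

$$(\bar u_t/\gamma)\,y\le q\le\min\{\bar u_t,b_t\}\,y.$$

The masses on arcs into layer $t$ must sum to $b_t$. For each $g\ge1$, the masses in the graphs of tiers below $g$ must sum to at most $H_g$.

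Give the $k$th most expensive server of the perturbed routing the tier $g=\lfloor\log_2k\rfloor$ and the labels $\langle u_i\rangle$. Its path costs at most $2B/2^g$, so its counter stays at most $3n$. These $m$ paths form a feasible solution of cost at most $1.02\cdot1.01\,\mathrm{OPT}$.

Conversely, decompose an optimal flow into polynomially many paths. Let each path define the profile whose entries are the ratios $q/y$ along it, and give that profile the weight of the path. Then (3.1) and (3.3) hold exactly, the restrictions on $\bar D_0$ and $k$ give (3.2), and the value is at most $1.02^2\cdot1.01\,\mathrm{OPT}$. ∎

## 4 Rounding

A class plays two roles on a server. It adds to $R_t$ from its own priority level on, and it keeps $D_t$ large at the earlier levels. Sampling profiles from a plan preserves the second role well enough. The difficulty is that sampling can miss a class altogether, and every class must be routed.

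### 4.1 Identical servers

Let $G_u(i)=\sum_{t=i}^n\Delta_t/D_t(u)$, so that $f(u)=\sum_{i\le n}p_iu_iG_u(i)$. We want to move traffic from one profile to another without increasing $G$ by much. No single ordering of the profiles does this for all classes, but one ordering for each scale of remaining capacity does.

Lay a profile $u$ on the interval $(0,|u|]$, with class $i$ occupying $(D_i(u),D_{i-1}(u)]$. For $k\ge1$ let $d_k=1.02\cdot2^{-k}$, and let the *slice* $u^{(k)}$ record how much of each class lies in $(d_k,2d_k]$. By (3.2), $u=\sum_{k\ge1}u^{(k)}$, and clearly $|u^{(k)}|\le d_k$. Define

$$X_k(u)=\sum_{t=1}^n\Delta_t\Big(\frac1{D_t(u)}-\frac1{d_k}\Big)^+.$$

LEMMA 4.1. *If $i\le n$, $u^{(k)}_i>0$ and $X_k(h)\le X_k(u)$, then $G_h(i)\le2G_u(i)$.*

*Proof.* Since $u_i^{(k)}>0$, we have $D_t(u)>d_k$ for $t<i$ and $D_t(u)<2d_k$ for $t\ge i$. The first fact makes the terms $t<i$ of $X_k(u)$ vanish. Hence

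$$G_h(i)\le\sum_{t\ge i}\frac{\Delta_t}{d_k}+X_k(h)\le\sum_{t\ge i}\frac{\Delta_t}{d_k}+X_k(u)=\sum_{t\ge i}\Delta_t\max\Big\{\frac1{d_k},\frac1{D_t(u)}\Big\}.$$

By the second fact, the last sum is at most $2G_u(i)$. ∎

This suggests the following algorithm, which we call SR (sliced rounding).

*Step 1*: Compute a plan with $B=mf(b)$.

*Step 2*: For each $k$, sort the profiles by increasing $X_k$. Cut the list into consecutive blocks of weight $\beta_k=(3/2)^k$, splitting the weight of a profile between blocks when necessary. The last block may be lighter.

*Step 3*: Each block $a$ that is not the first of its list has a *cargo* $q^a=\sum_{u\in a}z_uu^{(k)}$. It draws a *host* $h^a$ from the preceding block, choosing $u$ with probability $z_u/\beta_k$, independently of all other draws. Only the scales with $\beta_k<m$ have such blocks.

*Step 4*: Let $q^0=b-\sum_{a\ne0}q^a$ be the total cargo of the first blocks. Its host $h^0$ is the part of $b$ that lies in $(0,1]$ when $b$ is laid out as above.

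*Step 5*: Put $\nu_i=1+\sum_ah^a_i/b_i$ and $v^a_i=(q^a_i+h^a_i)/\nu_i$, where $a=0$ is included. The $v^a$ sum to $b$. Apply Lemma 2.1, with $v^0$ placed first.

THEOREM 4.2. *On identical servers with exponential service and preemption, algorithm SR produces a routing of expected cost at most $86\,\mathrm{OPT}$. It can be derandomized in polynomial time.*

*Proof.* Every host satisfies $h^a\le b$. By (3.1), the expected sum of the random hosts is at most $b\sum_k1/\beta_k=2b$. The draws are independent, so

$$\mathbb E[\nu_i\mid h^a]\le5\quad(a\ne0),\qquad\mathbb E[\nu_i]\le4.$$

The Cauchy–Schwarz inequality gives

$$\frac1{D_t(v^a)}\le\frac1{\sum_{i>t}h^a_i/\nu_i}\le\frac{\sum_{i>t}h^a_i\nu_i}{D_t(h^a)^2}. \tag{4.1}$$

For $a\ne0$ we have $R_t(v^a)\le R_t(h^a)+R_t(q^a)$. Therefore

$$\mathbb E[f(v^a)\mid h^a]\le5\Big(f(h^a)+\sum_{i\le n}p_iq^a_iG_{h^a}(i)\Big).$$

We sum over $a\ne0$. The terms $f(h^a)$ have expected total at most $V\sum_k1/\beta_k=2V$. A host precedes every profile that contributes to its cargo, so by Lemma 4.1 the remaining terms total at most $2V$. Thus $\mathbb E\sum_{a\ne0}f(v^a)\le20V$. Also $|v^a|\le1.02+\beta_kd_k<2$, so $v^a$ meets at most three servers.

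For $a=0$ we use $v^0\le b$ and $D_t(h^0)=\min\{1,D_t(b)\}$. Then (4.1) gives

$$\mathbb Ef(v^0)\le4\sum_t\Delta_t\frac{R_t(b)}{\min\{1,D_t(b)\}}\le4\,\mathrm{OPT}.$$

The last step holds because every server of every routing has $D_t\le\min\{1,D_t(b)\}$, while the values $R_t$ of the servers sum to $R_t(b)$. Since $|v^0|\le1+\sum_k\beta_kd_k=4.06$ and $v^0$ is placed first, it meets at most five servers.

By Lemma 2.1, the expected cost is at most $60V+20\,\mathrm{OPT}\le86\,\mathrm{OPT}$.

The upper bound on the cost that we obtained from (4.1) is a sum of polynomially many terms, each depending on at most two draws. The method of conditional expectations therefore applies. ∎

Charging each block to its predecessor is an idea familiar from the rounding of Shmoys and Tardos [11]. We have made no attempt to optimize the constant.

### 4.2 Uniform servers

With unequal speeds, a slight overflow from one fast server may spread over many slow ones, each of which pays the full cost of the profile. We must therefore preserve (3.3) with no error at all. We do so by sampling and then biasing the sample in the safe direction.

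For each class $i\le n+1$, let $g_i$ be a median tier: the tiers below $g_i$ hold at most $b_i/2$ of the class in the plan, and so do the tiers above $g_i$. For a vector $u$ with tier $g(u)$ and for $1\le g\le L$, put

$$A_g(u)=\sum_{i:\ g(u)<g\le g_i}u_i,\qquad C_g(u)=\sum_{i:\ g_i<g\le g(u)}u_i.$$

For any family of vectors $v$ that have tiers and sum to $b$,

$$\sum_{g(v)<g}|v|=\sum_{i:\,g_i<g}b_i+\sum_vA_g(v)-\sum_vC_g(v). \tag{4.2}$$

It thus suffices that the first of the last two sums does not grow and the second does not shrink. Let $\bar A_g=\sum_uz_uA_g(u)$ and $\bar C_g=\sum_uz_uC_g(u)$. Let the *tilt* $\tau_i(u)$ be $\frac13$, $1$ or $3$ according as $g(u)$ is below, equal to or above $g_i$. By the choice of $g_i$,

$$\frac23\le\sum_u\frac{z_u\tau_i(u)u_i}{b_i}\le2. \tag{4.3}$$

Algorithm TR (tilted rounding) performs the following steps for every $B=2^kf(b)$ in $[f(b),2mf(b)]$. It skips a value of $B$ for which the steps fail, and returns the cheapest of the routings found and the proportional split.

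*Step 1*: Compute a plan.

*Step 2*: Let $\kappa_1=340\ln(16(n+1))$ and $\kappa_2=75\ln(32(L+1))$. Keep each profile $u$ independently with probability

$$\pi_u=\min\Big\{1,\ \kappa_1z_u+\kappa_2z_u\sum_{g=1}^L\Big(\frac{A_g(u)}{\bar A_g}+\frac{C_g(u)}{\bar C_g}\Big)\Big\},$$

omitting fractions with zero denominator. Put $\hat z_u=z_u/\pi_u$ if $u$ is kept, and $\hat z_u=0$ if not.

*Step 3*: Put $\nu_i=\sum_u\hat z_u\tau_i(u)u_i/b_i$. Replace each kept $u$ by the profile $v(u)$ of the same tier with entries $\hat z_u\tau_i(u)u_i/\nu_i$. These profiles sum to $b$. Apply Lemma 2.1 to them in order of increasing tier.

THEOREM 4.3. *On uniform servers with exponential service and preemption, algorithm TR produces, with probability at least $1/2$, a routing of cost $O(\log n+\log m\log\log m)\cdot\mathrm{OPT}$.*

*Proof.* Consider the value of $B$ in $[\mathrm{OPT},2\,\mathrm{OPT})$. We use the following form of the Chernoff bound. If a sum of independent nonnegative terms has mean $\mu$, and each nonconstant term is at most $\mu/\kappa$, then the sum leaves $[\frac45\mu,\frac65\mu]$ with probability at most $2e^{-\kappa/75}$.

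By (4.3) and $u\le b$, this applies to each $\nu_i$ with $\kappa=2\kappa_1/9$. It applies to $\sum_u\hat z_uA_g(u)$ and $\sum_u\hat z_uC_g(u)$ with $\kappa=\kappa_2$. So with probability at least $3/4$, all of these sums are within a fifth of their means.

Since $f(u)\le4B$ for every $u$, the expected total cost of the kept profiles is at most $\kappa_1V+8\kappa_2LB$. With probability at least $3/4$, the total is at most four times this. Assume that both events occur.

Then $\frac8{15}\le\nu_i\le\frac{12}5$ for all $i$. Entries counted by $A_g$ have tilt $\frac13$, and entries counted by $C_g$ have tilt $3$. Hence

$$\sum_uA_g(v(u))\le\tfrac13\cdot\tfrac{15}8\cdot\tfrac65\,\bar A_g\le\bar A_g,\qquad\sum_uC_g(v(u))\ge3\cdot\tfrac5{12}\cdot\tfrac45\,\bar C_g=\bar C_g.$$

By (4.2) and (3.3), the new profiles of tier below $g$ have total size at most $H_g$. So a server $j\ge2^g$ meets only profiles of tier at least $g$.

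The multipliers $\tau_i(u)/\nu_i$ lie in $[\frac5{36},\frac{45}8]$. Properties (i) and (iii) then give $f(v(u))\le41f(u)$.

Whenever a profile meets a server, either it is the first profile on that server or that server is the first one it meets. By Lemma 2.1 and (3.2), the cost is therefore at most

$$\sum_{g=0}^L2^g\cdot\frac{41\cdot4B}{2^g}+41\sum_{u\text{ kept}}f(u)=O(L+\kappa_1+\kappa_2L)\cdot\mathrm{OPT}.\qquad∎$$

Sampling in proportion to importance, as in Step 2, is the method of cut sparsification [12]. The tilt converts its two-sided error into the one-sided guarantee needed here.

## 5 Hardness

For the problem of [1], passing from uniform to unrelated machines leaves the factor $3/2$ unchanged. For queues, restricting the servers that a class may use is already enough to rule out any guarantee like those of §4.

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, a label set $[Q]$, and a map $\pi_e:[Q]\to[Q]$ for each edge. A labeling satisfies $e=(v,v')$, with $v$ on the left, if $\pi_e$ maps the label of $v$ to that of $v'$. The *value* is the largest fraction of edges that one labeling satisfies.

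We use the following consequence of the PCP and parallel repetition theorems [13, 14, 15]. For every $k$, a 3SAT formula of size $\nu$ can be mapped in time $\nu^{O(k)}$ to a biregular instance with $Q=2^{O(k)}$. The value is 1 if the formula is satisfiable, and $2^{-\Omega(k)}$ if it is not.

Replacing vertices by copies, and edges by complete bipartite graphs between the copies, preserves the value. So we may assume that each side has $N\ge Q$ vertices, all of degree $d$.

Put $\theta=1/(8N)$, $\delta=\theta/(8Q)$ and $K=400NQ^2$. There is a unit-speed server $(v,a)$ for every vertex $v$ and label $a$, and one further server, the *sink*. The classes are as follows.

| class | one for each | may use | load $\lambda_ip_i$ | $p_i$ | $c_i$ |
|---|---|---|---|---|---|
| source | left vertex $v$ | $(v,a)$ for all $a$ | $\theta$ | $K^2$ | $K^2$ |
| ballast | left server | that server | $1-2\theta-\delta$ | $1$ | $1$ |
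| link | edge $e=(v,v')$ and label $a$ | $(v,a)$, $(v',\pi_e(a))$ | $2\theta/d$ | $K$ | $K^2$ |
| drain | right server | that server, the sink | $1-\delta$ | $1$ | $K$ |

Links and drains have index $c_i/p_i=K$, and the other classes have index 1. Formula (2.1) applies to each server.

THEOREM 5.1. *Consider unrelated servers with exponential service and preemption. Unless P = NP, no polynomial-time algorithm approximates OPT within any constant factor. For every $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, none approximates it within $2^{(\log\ell)^{1-\epsilon}}$. Both statements hold even if $p_{ij}\in\{p_i,\infty\}$, the $p_i$ take three values, and the indices $c_i/p_i$ take two.*

*Proof.* Suppose first that a labeling satisfies every edge. Call $(v,a)$ *chosen* if $a$ is the label of $v$. Send each source to its chosen server. Send the links of the chosen left servers to the right, where they all arrive at chosen servers, and keep all other links on the left. Send load $4\theta$ from the drain of each chosen right server to the sink, and keep all other drain traffic in place. By (2.1), the costs are bounded as follows.

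| server | cost at most |
|---|---|
| chosen, left | $(1+\theta K^2)/\theta=8N+K^2$ |
| other, left | $(1+2\theta K)/\delta+4\theta K^2=64NQ+16QK+K^2/(2N)$ |
| chosen, right | $K(1+2\theta K)/(2\theta)=4NK+K^2$ |
| other, right | $K/\delta=64NQK$ |
| sink | $K$ |

Since $Q\le N$, the total is at most $\frac52NK^2+157N^2Q^2K\le3NK^2$.

Conversely, take a routing of cost at most $rNK^2/8$, for some $r>0$. For a left server, let $y$ be its source load and $\varphi$ the load of its links that is sent to the right. Call $\delta+\varphi$ its *room*. For a right server, let $\psi$ be the link load it receives and $\sigma$ the load its drain sends to the sink. Call $\delta+\sigma$ its room.

The idle capacities of these servers are $\delta+\varphi-y$ and $\delta+\sigma-\psi$, and both must be positive. Thus (2.1) gives

$$\sum_{\text{left}}\frac{y}{\delta+\varphi}+\sum_{\text{right}}\frac{\psi}{\delta+\sigma}\le\frac{rN}8. \tag{5.1}$$

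Stability of the sink gives $\sum\sigma<1=8\theta N$. Also $\sum\varphi=\sum\psi\le\sum(\delta+\sigma)$, and the terms $\delta$ on one side sum to $\theta N/8$. So the total room on each side is at most $9\theta N$.

Call a server *open* if its room is at least $\theta/r$. Each side has at most $9rN$ open servers. By (5.1), the loads $y$ and $\psi$ on servers that are not open total at most $\theta N/8$.

Discard the left vertices that have more than $72r$ open servers. There are at most $N/8$ of them, and their sources have load at most $\theta N/8$. Every left server has $\varphi\ge y-\delta$. Hence the link load that passes from open servers of the remaining left vertices to open right servers is at least

$$\theta N-3\cdot\theta N/8=5\theta N/8.$$

A link has load $2\theta/d$, so at least $5|E|/16$ links join such a pair of servers.

Next discard the right vertices that have more than $10368r^2$ open servers. They touch at most $9r|E|/(10368r^2)$ edges, and each edge accounts for at most $72r$ of the links just counted. We lose at most $|E|/16$ links, and at least $|E|/4$ remain.

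Now give each remaining vertex the label of a uniformly random one of its open servers, if it has any. Each remaining link is selected at both ends with probability at least $1/(72r\cdot10368r^2)$. For links of the same edge these events are disjoint. So the value of the instance exceeds $(150r)^{-3}$.

For an unsatisfiable formula we therefore have $\mathrm{OPT}\ge2^{\Omega(k)}NK^2/1200$, against $3NK^2$ for a satisfiable one. Moreover $\log\ell=O(k\log\nu)$. A large constant $k$ proves the first statement, and $k=\lceil(\log\nu)^{2/\epsilon}\rceil$ proves the second. ∎

The reduction follows the pattern of the Label Cover hardness of fixed-cost flows [16]. In our instance the fixed cost is the idle capacity that long jobs need. The two priority levels make a link cheap on the left and expensive on the right.

Without preemption, a long job also delays the classes of higher priority. This makes the problem much harder even when every class may use every server.

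THEOREM 5.2. *Consider uniform servers with exponential service, each using the nonpreemptive $c\mu$ rule. For every $\epsilon>0$, it is NP-hard to approximate OPT within $2^{\ell^{1-\epsilon}}$. This holds even if all $c_i=1$ and every routing loads every server to at most $1/2$.*

*Proof.* We reduce from 3-Partition, which is strongly NP-hard [17]. We are given positive integers $a_1,\dots,a_m$ with $m=3k$, sum $kA$, and $A/4<a_j<A/2$. The question is whether they can be split into $k$ groups of sum $A$.

Take the $n=kA$ points $y_i$ of the form $2Ah+t$, with $0\le h<k$ and $1\le t\le A$. They form $k$ runs of $A$ consecutive integers. A set of these points with diameter at most $a_j-1$ lies within one run and has at most $a_j$ elements. Hence the answer is yes exactly when the points can be partitioned into sets $Y_1,\dots,Y_m$, with $Y_j$ of diameter at most $a_j-1$.

For an integer $Z\ge2$, let

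$$p_i=Z^{2y_i},\qquad\lambda_i=1/p_i,\qquad c_i=1,\qquad s_j=2nZ^{a_j-1}.$$

No server can have load above $n/s_j\le1/2$, and the mean number of jobs in service is at most $1/2$ in total. By Cobham's formula [18], the mean wait of each class at server $j$ lies between $W_j$ and $4W_j$, where $W_j=\sum_{i'}x_{i'j}p_{i'}/s_j^2$. By Little's law, the cost then lies between $\Phi$ and $4\Phi+\frac12$, where

$$\Phi=\frac1{4n^2}\sum_j\sum_{i,i'}x_{ij}\,x_{i'j}\,Z^{2(y_{i'}-y_i-a_j+1)}.$$

If the partition exists, route the classes of $Y_j$ to server $j$. Then $\Phi\le1/4$, and the cost is at most $3/2$.

If it does not exist, take any routing and assign each class to a server that receives at least $1/m$ of it. Some server $j$ is assigned two classes with $y_{i'}-y_i\ge a_j$, so $\Phi\ge Z^2/(4n^2m^2)$.

The input length is $\mathrm{poly}(n)\log Z$. Taking $\log_2Z$ to be a large enough power of $n$ gives the stated gap. ∎

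The covering problem in this proof is the one-dimensional case of non-uniform $k$-center [19].

Three questions remain open. We do not know whether a constant factor is attainable on uniform servers with preemption. We have no hardness result for identical or uniform servers with preemption. Finally, our results do not cover identical servers without preemption.
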